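# THE OPTIMAL RATE OF BIAS REMOVAL OVER NETWORKS WITH NOISY GAUSSIAN REGRESSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bias-compensated diffusion LMS makes the bias caused by regressor noise decay exponentially with the number of samples. We determine the best exponent available to any algorithm that is mean-square stable for all positive-definite regressor covariances. The data are circular Gaussian and independent over time and space, and the regressor noise is white with known variance. If the input signal-to-noise ratio (SNR) at node $k$ is at least $s_k$ in every direction, the supremum of the exponents that can be guaranteed is $\sum_k G(s_k)$. The function $G$ is explicit, and it behaves as $\pi^2s^2/8$ at low SNR and as $\pi s/2$ at high SNR. The limit is the same for every filter length and every connected topology. A block algorithm designed for the given thresholds comes arbitrarily close to it while asymptotically attaining the Cramér–Rao bound. No such stable algorithm is optimal both for these thresholds and for larger ones.

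**Index Terms**— distributed estimation, noisy regressor, bias compensation, bias exponent, minimum-phase filter.

## 1 Introduction

Noise in the regression data biases least-squares and LMS estimates. Abdolee, Champagne and Sayed [1] showed that a network can cancel this effect by adding a term proportional to the regressor noise variance to the diffusion LMS update; see also [2], and [3] for an RLS counterpart. Their mean recursion shows that the bias decays exponentially. Bias is the part of the error that survives averaging over independent runs, so its rate of decay limits what such averaging can achieve. We ask how fast the decay can be made by an arbitrary algorithm, and how much cooperation contributes.

Earlier work gives polynomial bias reduction and impossibility results. Fuller [4] modified compensated least squares to obtain finite moments and better small-sample behavior. Iterated corrections reduce the bias of smooth functionals in Gaussian models to any fixed polynomial order [5]. When no unbiased estimator exists, driving the bias to zero at a fixed sample size inflates the variance [6]; general inequalities of this kind appear in [7]. In the related instrumental-variable problem with a known first-stage sign, an exactly unbiased estimator exists, but its variance is infinite [8]. To our knowledge, the optimal exponent for noisy regressors has not been determined even for one node with one tap.

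Let $\mathbf w_i$ be an estimator of $w^o$ based on $i$ samples per node. At a given value of the model parameters, we say that it *attains the exponent* $\gamma$, and that it is *stable*, if respectively

$$
\limsup_{i\to\infty}\frac1i\ln\|w^o-\mathrm E\mathbf w_i\|\le-\gamma,
\qquad
\limsup_{i\to\infty}\frac1i\ln \mathrm E\|\mathbf w_i\|^2\le0 .
$$

Stability holds, for example, if the mean-square deviation (MSD) is bounded or the output is clipped at a polynomially growing level. For $s>0$, define $h(s)$ and $G(s)$ by

$$
\frac2\pi\int_0^{h(s)}\frac{\arctan\nu}{\nu}\,d\nu=\ln(1+s),\qquad G(s)=\Lambda(h(s)), \tag{1}
$$

where

$$
\Lambda(h)=\int_0^h\arctan\nu\,d\nu=h\arctan h-\tfrac12\ln(1+h^2).
$$

For the Gaussian model of Section 3, consider the estimators that are stable at every parameter. We prove that the supremum of the exponents they can guarantee under SNR thresholds $s_1,\dots,s_N$ is $\sum_kG(s_k)$ (Theorems 1 and 3). Approaching this value costs nothing in asymptotic MSD (Theorem 2). Constant step-size LMS is stable only over a limited range of covariances, and Corollary 2 gives a low-SNR bound that covers this case.

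The proofs draw on Bode's gain–phase relation [9], Stein's equation for the gamma law [10], incremental cooperation [11] and sample splitting [12]. Our use of Stein's equation parallels the Mills-ratio estimator in [8]. Complex-analytic arguments have been used for other bias–variance problems in [13, 14].

**Notation:** Random quantities are in boldface, $(\cdot)^*$ is the conjugate transpose, and $j=\sqrt{-1}$. The symbols $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm rms}$ denote the supremum and root-mean-square norms. Positive constants $C$ and $c$ do not depend on the sample size and may change from line to line. The filter length $M$ and network size $N$ are fixed.

## 2 Stand-Alone Compensation

Consider first one node with one tap, regressor power $R_u$, and unit regressor noise variance. A compensated LMS update multiplies the mean error by $1-\mu R_u$. A random step-size computed from independent data acts on the bias only through its mean. We therefore seek a statistic of moderate size whose mean is extremely close to $1/R_u$.

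Let $\mathbf x$ be the average power of $L$ noisy circular Gaussian regressors, and put $\rho=1+R_u$. Then $\mathbf x$ has the density

$$
p_\rho(x)=\frac{(L/\rho)^L}{\Gamma(L)}\,x^{L-1}e^{-Lx/\rho},\qquad x>0 .
$$

We write $\mathrm E_\rho$ for expectation under $p_\rho$. The target $1/(\rho-1)$ has a pole at $\rho=1$. We will cancel it with a bounded pulse whose mean is one at the pole and exponentially small for $\rho\ge1+s$.

### 2.1 A Minimum-Phase Function

Let $Y:\mathbb R\to\mathbb R$ be smooth, odd, compactly supported and nonnegative on $(0,\infty)$. For $\operatorname{Re}\omega>0$, define

$$
\zeta(\omega)=\frac2\pi\int_0^\infty\frac{Y(\nu)}{\nu}\,\frac{\omega^2}{\nu^2+\omega^2}\,d\nu
=a-\frac1\pi\int_{-\infty}^\infty\frac{Y(\nu)}{\nu+j\omega}\,d\nu, \tag{2}
$$

where $a=\frac2\pi\int_0^\infty Y(\nu)\nu^{-1}d\nu$.

**Lemma 1.** *The function $\zeta$ is analytic and bounded, and it extends smoothly to the imaginary axis. Moreover:*

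*(a) $\operatorname{Im}\zeta(j\tau)=Y(\tau)$ and $|\operatorname{Im}\zeta|\le\|Y\|_\infty$.*

*(b) $\zeta(0)=0$, $\zeta'(0)=Y'(0)$, and $\zeta(\omega)=a+O(|\omega|^{-2})$ at infinity.*

*(c) If $Y$ vanishes outside $(-1,1)$, then $\zeta(j\tau)$ is real and at least $a$ for $|\tau|\ge1$.*

*(d) If $Y(\nu)/\nu$ is nonincreasing for $\nu>0$, then $\operatorname{Re}\zeta(j\tau)\ge0$ for all real $\tau$.*

*Proof.* The second form in (2) is a Cauchy integral of a smooth, compactly supported function, and its imaginary part is the Poisson integral of $Y$. This gives the regularity and (a). Since $\int Y=0$, it also gives the behavior at infinity. Substituting $\nu=\eta y$ in the first form shows that $\zeta(\eta)/\eta\to Y'(0)$ as $\eta\downarrow0$, which completes (b).

On the imaginary axis,

$$
\operatorname{Re}\zeta(j\tau)=\frac2\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{Y(\nu)}{\nu}\,\frac{\tau^2}{\tau^2-\nu^2}\,d\nu . \tag{3}
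$$

This implies (c). For $\tau\neq0$ we have $\mathrm{p.v.}\int_0^\infty(\tau^2-\nu^2)^{-1}d\nu=0$, so we may subtract $Y(\tau)/\tau$ from $Y(\nu)/\nu$ in (3). Under the hypothesis of (d), the resulting integrand is nonnegative. ∎

Set $\Psi(\omega)=\int_0^\omega\zeta$. By Lemma 1(a),

$$
\operatorname{Re}\Psi(j\tau)=-\int_0^{|\tau|}Y(\nu)\,d\nu . \tag{4}
$$

Thus $e^{\Psi(\omega)-a\omega}$ is a minimum-phase transfer function with attenuation slope $Y$ and group delay $a$ at zero frequency.

### 2.2 The Pulse

**Lemma 2.** *Let $s>0$ and $0<\gamma<G(s)$. For all large $L$ there is a real continuous function $e_L$ on $(0,\infty)$ such that:*

*(a) $\mathrm E_1e_L=1$, and $|\mathrm E_\rho e_L|\le Ce^{-\gamma L}$ for all $\rho\ge1+s$.*

*(b) $\|e_L\|_\infty\le C$, and $\sup_{x\ge x_0}|e_L(x)|$ decays exponentially in $L$ for each $x_0>1$.*

*Proof.* Choose $h<h(s)$ with $\Lambda(h)=\gamma$. By (1), we can choose a small $\delta>0$ and a function $Y$ as above such that $Y=(1+\delta)\arctan$ on $[-h,h]$ and $a\le\ln(1+s)$. For $\operatorname{Re}\omega<1$, let

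$$
W_L(\omega)=\mathrm E_1\mathbf x^{-L\omega}=L^{L\omega}\,\Gamma(L-L\omega)/\Gamma(L).
$$

Define

$$
Z_L(\rho)=\int_{-h}^he^{L\Psi(j\tau)}\rho^{-jL\tau}d\tau,\qquad
e_L(x)=\frac1{Z_L(1)}\int_{-h}^h\frac{e^{L\Psi(j\tau)}\,x^{-jL\tau}}{W_L(j\tau)}\,d\tau. \tag{5}
$$

Both integrals are real by conjugate symmetry. On $[-h,h]$ we have $\Psi(j\tau)=-(1+\delta)\tau^2/2+O(|\tau|^3)$ and $\operatorname{Re}\Psi(j\tau)\le-c\tau^2$. Dominated convergence gives

$$
\sqrt L\,Z_L(1)\to\sqrt{2\pi/(1+\delta)} . \tag{6}
$$

By Fubini's theorem, $\mathrm E_\rho e_L=Z_L(\rho)/Z_L(1)$.

To bound $Z_L(\rho)$, put $\omega=j\tau$. Deform the path so that it runs from $-jh$ to $-jR$, around the right semicircle of radius $R$, and from $jR$ to $jh$. On the straight pieces, (4) bounds the integrand by $e^{-L(1+\delta)\gamma}$. By Lemma 1(b) and (4), $\Psi(\omega)-a\omega$ has a limit at infinity with real part $-\int_0^\infty Y\le-(1+\delta)\gamma$. Since $\ln\rho\ge a$, for a large fixed $R$ we have on the semicircle

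$$
\operatorname{Re}[\Psi(\omega)-\omega\ln\rho]\le\operatorname{Re}[\Psi(\omega)-a\omega]\le-(1+\delta/2)\gamma .
$$

Together with (6), this proves (a).

For (b), Stirling's formula gives, uniformly on compact subsets of $\operatorname{Re}\omega<1$,

$$
W_L(\omega)=(1-\omega)^{-1/2}e^{L\kappa(\omega)}(1+o(1)),\qquad \kappa(\omega)=(1-\omega)\ln(1-\omega)+\omega .
$$

Here $\operatorname{Re}\kappa(j\tau)=-\Lambda(|\tau|)$. Hence $Q=\Psi-\kappa$ satisfies $Q'(0)=0$ and $\operatorname{Re}Q(j\tau)=-\delta\Lambda(|\tau|)$ for $|\tau|\le h$. It follows that

$$
\|e_L\|_\infty\le C\sqrt L\int_{-h}^he^{-L\delta\Lambda(|\tau|)}d\tau\le C .
$$

Now fix $x_0>1$. Choose $0<\tau_0<\min(h,1/2)$ so that $|Q'|\le\frac12\ln x_0$ when $0\le\operatorname{Re}\omega\le\tau_0$ and $|\operatorname{Im}\omega|\le\tau_0$. Then choose $0<\eta\le\tau_0$ so that $\operatorname{Re}Q\le-\delta\Lambda(\tau_0)/2$ when $0\le\operatorname{Re}\omega\le\eta$ and $\tau_0\le|\operatorname{Im}\omega|\le h$. Move the path defining $e_L$ to the polygon through $-jh$, $\eta-jh$, $\eta+jh$ and $jh$. On this path, for all $x\ge x_0$,

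$$
\operatorname{Re}[Q(\omega)-\omega\ln x]\le-\tfrac12\min\{\delta\Lambda(\tau_0),\ \eta\ln x_0\}<0 .
$$

This gives the exponential decay. ∎

### 2.3 Inverse Powers

For filters with $M$ taps we need the $M$-th inverse power of $\rho-1$.

**Lemma 3.** *Let $s>0$ and $0<\gamma<G(s)$. For all large $L$ there is a real function $\varphi_L$ with $\|\varphi_L\|_\infty\le CL^M$ such that:*

*(a) $|\mathrm E_\rho\varphi_L-(\rho-1)^{-M}|\le CL^Me^{-\gamma L}$ for all $\rho\ge1+s$.*

*(b) $\varphi_L(x)\to(x-1)^{-M}$ uniformly on $[x_0,\infty)$ for each $x_0>1$.*

*Proof.* For a bounded continuous $q$ with $\mathrm E_1q=0$, define $Tq=g-q$, where

$$
g(x)=\frac L{p_1(x)}\int_x^\infty qp_1=-\frac L{p_1(x)}\int_0^xqp_1 .
$$

After changes of variable, these two forms become

$$
g(x)=\int_0^\infty q\Big(x+\frac yL\Big)\Big(1+\frac y{Lx}\Big)^{L-1}e^{-y}dy
=-Lx\int_0^1q(xy)\,y^{L-1}e^{Lx(1-y)}dy. \tag{7}
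$$

For $x\ge1$, the kernel in the first integral is at most $e^{-y/L}$. For $x\le1$, the kernel in the second is at most $e$. Therefore $\|Tq\|_\infty\le4L\|q\|_\infty$.

Since $(p_\rho/p_1)'=L(1-1/\rho)\,p_\rho/p_1$, integration by parts gives $(1-1/\rho)\mathrm E_\rho g=\mathrm E_\rho q$. The boundary term $gp_\rho/L$ vanishes at both ends by (7). Consequently,

$$
\mathrm E_\rho Tq=\frac{\mathrm E_\rho q}{\rho-1},\qquad\rho>1. \tag{8}
$$

Starting from $f_0=1$, define

$$
f_{\ell+1}=T\big(f_\ell-(\mathrm E_1f_\ell)\,e_L\big),\qquad \varphi_L=f_M .
$$

By induction, $\|f_\ell\|_\infty\le CL^\ell$. By (8), the errors $\Delta_\ell=\mathrm E_\rho f_\ell-(\rho-1)^{-\ell}$ satisfy

$$
\Delta_0=0,\qquad \Delta_{\ell+1}=\frac{\Delta_\ell-(\mathrm E_1f_\ell)\,\mathrm E_\rho e_L}{\rho-1}.
$$

Lemma 2(a) now yields (a).

For (b), suppose that $f_\ell\to(x-1)^{-\ell}$ uniformly on $[x_0,\infty)$. By Lemma 2(b), the same holds for $q=f_\ell-(\mathrm E_1f_\ell)e_L$. The first kernel in (7) tends to $e^{-y(1-1/x)}$ uniformly in $x\ge x_0$, and it is dominated by $e^{-y(1-1/x_0)}$. Hence $g\to x(x-1)^{-\ell-1}$ uniformly, so $f_{\ell+1}\to(x-1)^{-\ell-1}$ uniformly. ∎

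## 3 A Bias-Compensated Block Strategy

Node $k$ of a connected network of $N$ nodes observes, for $t=1,\dots,i$,

$$
\mathbf d_k(t)=\mathbf u_{k,t}w^o+\mathbf v_k(t),\qquad \mathbf z_{k,t}=\mathbf u_{k,t}+\mathbf n_{k,t}, \tag{9}
$$

where $w^o\in\mathbb C^{M\times 1}$. The row vectors $\mathbf u_{k,t}$ and $\mathbf n_{k,t}$ and the scalars $\mathbf v_k(t)$ are mutually independent, zero-mean and circular Gaussian. Their covariances are $R_{u,k}>0$, $\sigma_{n,k}^2I_M>0$ and $\sigma_{v,k}^2>0$. This is the model of [1], with Gaussian regressors and output noise.

The variances $\sigma_{n,k}^2$ are known. The unknown parameter consists of $w^o$ and all the pairs $(R_{u,k},\sigma_{v,k}^2)$. Given positive thresholds $s=(s_1,\dots,s_N)$, let $\mathcal P(s)$ be the set of parameters with $R_{u,k}\ge s_k\sigma_{n,k}^2I_M$ for every $k$.

Fix numbers $0<\gamma_k<G(s_k)$ and an integer $B>M+2$. Each node divides its data into $B$ blocks of length $m=\lfloor i/B\rfloor$. Let $\mathbf H_k^{(b)}$ and $\mathbf r_k^{(b)}$ be the averages of $\mathbf z_{k,t}^*\mathbf z_{k,t}-\sigma_{n,k}^2I_M$ and $\mathbf z_{k,t}^*\mathbf d_k(t)$ over block $b$. Their means are $R_{u,k}$ and $R_{u,k}w^o$.

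**Step-size matrices.** Evaluating a Gaussian integral in polar coordinates gives

$$
\frac1{\det R}=\int(y^*Ry)^{-M}dy,\qquad R>0, \tag{10}
$$

where $dy$ is the uniform probability measure on the unit sphere of $\mathbb C^M$. This identity reduces matrix inversion to the problem of Section 2.

Let $\varphi_{k,L}$ be the function of Lemma 3 for $(s_k,\gamma_k)$. From the $L=(B-M-2)m$ samples in blocks $M+3,\dots,B$, node $k$ forms

$$
\mathbf x_k(y)=\frac1{L\sigma_{n,k}^2}\sum_t|\mathbf z_{k,t}y|^2,\qquad
\mathbf D_k=\sigma_{n,k}^{-2M}\int\varphi_{k,L}(\mathbf x_k(y))\,dy .
$$

The adjugate matrix is a homogeneous polynomial of degree $M-1$. There is therefore a multilinear map $\operatorname{Adj}$ with $\operatorname{Adj}(X,\dots,X)=\operatorname{adj}X$; for $M=1$ it is the constant one. Define

$$
\mathbf P_k=\mathbf D_k\operatorname{Adj}\big(\mathbf H_k^{(1)},\dots,\mathbf H_k^{(M-1)}\big). \tag{11}
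$$

**Combination gains.** The zero-mean gradient noise at $w^o$ is

$$
\boldsymbol\xi_{k,t}=\mathbf z_{k,t}^*(\mathbf d_k(t)-\mathbf z_{k,t}w^o)+\sigma_{n,k}^2w^o .
$$

It need not be circular, so we identify $\mathbb C^M$ with $\mathbb R^{2M}$ and allow real-linear gains. Let $V_k$ be the real covariance matrix of $R_{u,k}^{-1}\boldsymbol\xi_{k,t}$, and put

$$
J=\sum_{k=1}^NV_k^{-1},\qquad K_k^o=J^{-1}V_k^{-1}R_{u,k}^{-1}. \tag{12}
$$

The matrix $J^{-1}/i$ is the Cramér–Rao bound for $w^o$. Indeed, $(w^o,R_{u,k},\sigma_{v,k}^2)$ is a smooth local reparametrization of the unconstrained covariance of $(\mathbf z_{k,t},\mathbf d_k(t))$, for which the sample covariance is efficient. Linearizing $w^o=R_{u,k}^{-1}\mathrm E\,\mathbf z_{k,t}^*\mathbf d_k(t)$ shows that $V_k$ is the $w^o$-block of the inverse Fisher matrix at node $k$. In particular, $V_k>0$. The nuisance parameters of different nodes are separate, so the matrices $V_k^{-1}$ add.

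By the Gaussian fourth-moment formula, $K_k^o$ is a rational function of the $N$ data covariances, regular at their true values. Let $\mathbf K_k$ be its value at the sample covariances of block $M+1$. Set $\mathbf K_k=0$ if that value is undefined or has norm greater than $i$.

> **Algorithm 1** Bias-compensated block strategy
>
> Starting from $\boldsymbol\psi_0=0$, compute
>
> $$\boldsymbol\psi_k=\boldsymbol\psi_{k-1}+\mathbf P_k\big(\mathbf r_k^{(M)}-\mathbf H_k^{(M)}\boldsymbol\psi_{k-1}\big),\qquad k=1,\dots,N,$$
>
> $$\boldsymbol\psi=\boldsymbol\psi_N+\sum_{k=1}^N\mathbf K_k\big(\mathbf r_k^{(M+2)}-\mathbf H_k^{(M+2)}\boldsymbol\psi_N\big).$$
>
> Repeat the whole construction for each of the $B$ cyclic shifts of the block labels. Output the average $\mathbf w_i$ of the $B$ vectors $\boldsymbol\psi$.

The first step removes the bias, and the second step and the averaging restore efficiency. Each node needs only its $B$ block covariances. Messages can be relayed over any connected topology, and the number of scalars exchanged does not grow with $i$.

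## 4 Performance Analysis

We first analyze the bias and MSD of Algorithm 1. We then bound the exponent of every stable estimator.

### 4.1 Convergence in the Mean

Write $\tilde{\boldsymbol\psi}_k=w^o-\boldsymbol\psi_k$, and define $\tilde{\boldsymbol\psi}$ and $\tilde{\mathbf w}_i$ likewise. Let $\boldsymbol\xi_k^{(b)}$ be the average of $\boldsymbol\xi_{k,t}$ over block $b$. Then

$$
\tilde{\boldsymbol\psi}_k=\big(I-\mathbf P_k\mathbf H_k^{(M)}\big)\tilde{\boldsymbol\psi}_{k-1}-\mathbf P_k\boldsymbol\xi_k^{(M)}, \tag{13}
$$

$$
\tilde{\boldsymbol\psi}=\Big(I-\sum_k\mathbf K_k\mathbf H_k^{(M+2)}\Big)\tilde{\boldsymbol\psi}_N-\sum_k\mathbf K_k\boldsymbol\xi_k^{(M+2)}. \tag{14}
$$

In each product in (11), (13) and (14), the factors use disjoint data and are independent. Hence $\mathrm E[\mathbf P_k]R_{u,k}=\det(R_{u,k})\,\mathrm E[\mathbf D_k]\,I$. All cyclic shifts give the same mean, so

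$$
\mathrm E\tilde{\mathbf w}_i=\prod_{k=1}^N\big(1-\det(R_{u,k})\,\mathrm E\mathbf D_k\big)\,\Big(I-\sum_{\ell=1}^N\mathrm E[\mathbf K_\ell]R_{u,\ell}\Big)w^o. \tag{15}
$$

The variable $\mathbf x_k(y)$ has density $p_\rho$ with $\rho=\rho_k(y)=1+y^*R_{u,k}y/\sigma_{n,k}^2$. On $\mathcal P(s)$ we have $\rho_k(y)\ge1+s_k$. By Lemma 3(a) and (10), the $k$-th factor of the product in (15) is $O(L^Me^{-\gamma_kL})$. The remaining vector is $O(i)$. Since $L/i\to1-(M+2)/B$, we obtain the following result.

**Theorem 1.** *Under model (9), Algorithm 1 attains the exponent*

$$
\Big(1-\frac{M+2}B\Big)\sum_{k=1}^N\gamma_k
$$

*at every parameter in $\mathcal P(s)$. It can therefore be designed to attain any exponent smaller than $\sum_kG(s_k)$.*

### 4.2 Mean-Square Convergence

Fix any parameter, not necessarily in $\mathcal P(s)$, and choose $1<x_0<\min_y\rho_k(y)$. The event $\mathbf x_k(y)<x_0$ has exponentially small probability, uniformly in $y$, whereas $\|\varphi_{k,L}\|_\infty=O(L^M)$. Outside this event, Lemma 3(b) applies. Since $\mathbf x_k(y)$ has mean $\rho_k(y)$ and variance $\rho_k(y)^2/L$,

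$$
\sup_y\big\|\varphi_{k,L}(\mathbf x_k(y))-(\rho_k(y)-1)^{-M}\big\|_{\rm rms}\to0 .
$$

By (10), $\mathbf D_k\to1/\det R_{u,k}$ in mean square. Products of independent factors preserve mean-square convergence, so $\mathbf P_k\to R_{u,k}^{-1}$ in mean square. Induction in (13) then gives $\|\tilde{\boldsymbol\psi}_N\|_{\rm rms}\to0$.

The rational function defining $\mathbf K_k$ is Lipschitz in a neighborhood of the true covariances. The sample covariances leave this neighborhood with exponentially small probability, and $\|\mathbf K_k\|\le i$ always. Thus $\|\mathbf K_k-K_k^o\|_{\rm rms}=O(i^{-1/2})$. Since $\sum_kK_k^oR_{u,k}=I$, we also have

$$
\Big\|I-\sum_k\mathbf K_k\mathbf H_k^{(M+2)}\Big\|_{\rm rms}=O(i^{-1/2}).
$$

By independence, the first term of (14) is $o(i^{-1/2})$ in root mean square. Replacing $\mathbf K_k$ by $K_k^o$ in the second term changes it by $O(1/i)$. Each block receives the label $M+2$ under exactly one cyclic shift, so

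$$
\Big\|\tilde{\mathbf w}_i+\frac1{Bm}\sum_{k=1}^N\sum_{t=1}^{Bm}K_k^o\boldsymbol\xi_{k,t}\Big\|_{\rm rms}=o(i^{-1/2}).
$$

By (12), the normalized double sum has covariance $J^{-1}/(Bm)$. This proves the next statement.

**Theorem 2.** *Algorithm 1 is stable at every parameter of model (9), and its MSD asymptotically attains the Cramér–Rao bound:*

$$
\lim_{i\to\infty}i\,\mathrm E\|w^o-\mathbf w_i\|^2=\operatorname{Tr}J^{-1}.
$$

### 4.3 The Limit for Arbitrary Estimators

Now let $\mathbf w_i$ be any function of all the data in the network. Assume that it is stable at every parameter and attains the exponent $\gamma$ on $\mathcal P(s)$. We continue its bias analytically to complex regressor powers and compare it with the bias at zero power, where the data carry no information.

Fix the $\sigma_{v,k}^2$ and constants $c_k\ge s_k$. For real $w$ and $\theta\in(0,1)^N$, consider the parameters

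$$
w^o=\operatorname{col}\{w,0,\dots,0\},\qquad R_{u,k}=\sigma_{n,k}^2\operatorname{diag}\{\lambda_k,c_k,\dots,c_k\},\qquad\lambda_k=\theta_k^{-1}-1 .
$$

The pair formed by the first entry of $\mathbf z_{k,t}/\sigma_{n,k}$ and by $\mathbf d_k(t)$ has covariance

$$
\Sigma=\begin{bmatrix}\theta_k^{-1}&\sigma_{n,k}w\lambda_k\\ \sigma_{n,k}w\lambda_k&\sigma_{v,k}^2+\sigma_{n,k}^2w^2\lambda_k\end{bmatrix}
$$

and density $f_{k,w,\theta_k}(x)=\pi^{-2}(\det\Sigma)^{-1}e^{-x^*\Sigma^{-1}x}$. The other entries of $\mathbf z_{k,t}$ are independent of this pair and have a fixed law.

For small $w$, the formula for $f_{k,w,\theta_k}$ is analytic in $\theta_k$ near any given compact subset of $\operatorname{Re}\theta_k>0$. Let $F_{i,w}(\theta)$ be the mean of the first entry of $\mathbf w_i$, extended to complex $\theta$ by integrating against these functions. For real $\theta'$ with $0<\theta_k'<\min(1,2\operatorname{Re}\theta_k)$, the Cauchy–Schwarz inequality gives

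$$
|F_{i,w}(\theta)|^2\le\mathrm E_{w,\theta'}\|\mathbf w_i\|^2\,\prod_{k=1}^N\bigg(\int\frac{|f_{k,w,\theta_k}|^2}{f_{k,w,\theta_k'}}\bigg)^{i}. \tag{16}
$$

Each integral is Gaussian. Its quadratic form is continuous in the parameters and positive definite at $w=0$. As $w\to0$, it therefore converges, uniformly on compact sets of such pairs $(\theta_k,\theta_k')$, to

$$
\chi(\theta_k,\theta_k')=\frac{|\theta_k|^2}{\theta_k'(2\operatorname{Re}\theta_k-\theta_k')}
=1+\frac{|\theta_k-\theta_k'|^2}{\theta_k'(2\operatorname{Re}\theta_k-\theta_k')}. \tag{17}
$$

The bound (16) also holds for the absolute integral defining $F_{i,w}$. Apply it with one fixed, sufficiently small $\theta'$. For small $w$ and large $i$, it shows that $|F_{i,w}|\le e^{Ci}$ near the given compact set. By the theorems of Fubini and Morera, $F_{i,w}$ is analytic there.

For small $w>0$, define

$$
\varepsilon_i(\theta)=1-\frac{F_{i,w}(\theta)-F_{i,-w}(\theta)}{2w},\qquad
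U(\theta)=\limsup_{i\to\infty}\frac1i\ln|\varepsilon_i(\theta)| .
$$

At $\theta_k=1$ the density does not depend on $w$, so $\varepsilon_i(1,\dots,1)=1$. The assumed bias exponent gives

$$
U(\theta)\le-\gamma\quad\text{if }0<\theta_k\le(1+s_k)^{-1}\text{ for all }k. \tag{18}
$$

Stability and (16) give

$$
U(\theta)\le\frac12\sum_k\ln\chi(\theta_k,\theta_k')+o(1)\qquad(w\to0), \tag{19}
$$

with the same uniformity as in (17).

Suppose that the functions $\theta_k(\omega)$ are analytic for $\operatorname{Re}\omega>0$, continuous up to the imaginary axis, and take values in a compact subset of the open right half-plane. Suppose also that $\theta_k(\eta)=1$ for all $k$, at some $\eta>0$. Every bounded analytic function $f$ on the right half-plane that is continuous up to the axis satisfies Poisson's inequality [15]:

$$
\ln|f(\eta)|\le\frac\eta\pi\int_{-\infty}^\infty\frac{\ln|f(j\tau)|}{\eta^2+\tau^2}\,d\tau .
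$$

Apply this to $f(\omega)=\varepsilon_i(\theta(\omega))$. Since $i^{-1}\ln|\varepsilon_i|$ is uniformly bounded above, the reverse Fatou lemma yields

$$
\int_{-\infty}^\infty\frac{U(\theta(j\tau))}{\eta^2+\tau^2}\,d\tau\ge0 . \tag{20}
$$

We now choose the curve $\theta(\omega)$, using the same construction that produced the pulse. Take $h_k>h(s_k)$. Let $0\le\Pi\le1$ be a smooth even taper that is nonincreasing on $(0,\infty)$ and vanishes outside $(-1,1)$. Let $\zeta_k$ and $a_k$ be given by (2) with

$$
Y_k(\nu)=\Pi(\nu)\arctan(h_k\nu).
$$

By (1), we have $a_k>\ln(1+s_k)$ for all $k$ once $\Pi$ is close enough to the indicator of $(-1,1)$. For small $\eta>0$, set

$$
\theta_k(\omega)=\exp\big(\zeta_k(\eta)-\zeta_k(\omega)\big).
$$

This curve meets the conditions for (20), because $\zeta_k$ is bounded and $|\operatorname{Im}\zeta_k|\le\arctan h_k<\pi/2$.

For $|\tau|\ge1$, Lemma 1(c) gives $0<\theta_k(j\tau)\le e^{\zeta_k(\eta)-a_k}\le(1+s_k)^{-1}$. This holds for all nodes at once, so (18) applies.

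For $|\tau|<1$, parts (a), (b) and (d) of Lemma 1 give $\arg\theta_k(j\tau)=-Y_k(\tau)$ and $|\theta_k(j\tau)|\le1+O(\eta)$. Choose $\theta_k'=\min(\operatorname{Re}\theta_k,1-\eta)$, so that $\operatorname{Re}\theta_k-\theta_k'=O(\eta)$. Then, uniformly in $\tau$,

$$
\chi(\theta_k,\theta_k')=\frac{|\theta_k|^2}{(\operatorname{Re}\theta_k)^2}\big(1+O(\eta^2)\big)\le(1+h_k^2\tau^2)\big(1+O(\eta^2)\big).
$$

Substituting (18) and (19) into (20) and letting $w\to0$, we get

$$
\gamma\int_1^\infty\frac{d\tau}{\eta^2+\tau^2}\le\int_0^1\frac{\frac12\sum_k\ln(1+h_k^2\tau^2)+O(\eta^2)}{\eta^2+\tau^2}\,d\tau . \tag{21}
$$

The error term contributes $O(\eta)$. Letting $\eta\to0$ and integrating by parts gives

$$
\gamma\le\sum_k\int_0^1\frac{\ln(1+h_k^2\tau^2)}{2\tau^2}\,d\tau=\sum_k\Lambda(h_k).
$$

Finally, we let $h_k\downarrow h(s_k)$ and obtain the converse to Theorem 1.

**Theorem 3.** *Under model (9), suppose that an estimator is stable at every parameter and attains the exponent $\gamma$ throughout $\mathcal P(s)$. Then*

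$$
\gamma\le\sum_{k=1}^NG(s_k).
$$

*The bound holds even for centralized estimators that know the variances $\sigma_{v,k}^2$.*

Inequality (20) also implies a waterbed effect: a larger exponent at high SNR lowers the best exponent that can be guaranteed on $\mathcal P(s)$.

**Corollary 1.** *In Theorem 3, suppose that the estimator also attains $\gamma'\ge\gamma$ on $\mathcal P(s')$, where $s_k'\ge s_k$ for all $k$. Then*

$$
(1-\alpha)\gamma+\alpha\gamma'\le\sum_kG(s_k)
$$

*for some $\alpha\in(0,1)$ that depends only on $s$ and $s'$.*

*Proof.* Take $c_k=s_k'$. By (3), $\zeta_k(j\tau)$ decreases in $\tau\ge1$. If $Y_k$ is replaced in (3) by $\arctan(h(s_k)\nu)$ restricted to $(0,1)$, the integral diverges as $\tau\downarrow1$. Choose $\tau_1>1$ at which it exceeds $\ln(1+s_k')$ for all $k$.

For $\Pi$ close to the indicator and $\eta$ small, we then have $U(\theta(j\tau))\le-\gamma'$ on $1\le|\tau|\le\tau_1$. With this improvement, the left side of (21) tends to $\gamma'(1-1/\tau_1)+\gamma/\tau_1$. Take $\alpha=1-1/\tau_1$. ∎

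The quadratic bound at low SNR persists, up to a constant, when stability is required only over a bounded range.

**Corollary 2.** *There are absolute constants $C_0,s_0>0$ with the following property. Let all $s_k\le s_0$ in model (9). Suppose that an estimator is stable and attains the exponent $\gamma$ whenever the eigenvalues of each $R_{u,k}/\sigma_{n,k}^2$ lie in $[s_k,C_0s_k]$. Then $\gamma\le C_0\sum_ks_k^2$.*

*Proof.* Fix a nonzero $Y$ as in Section 2.1 that vanishes outside $(-1,1)$, and scale it so that $a-\zeta(1)=1$. Take $\eta=1$, $c_k=s_k$, and

$$
\theta_k(\omega)^{-1}=1+s_k\big(\zeta(\omega)-\zeta(1)\big),\qquad\theta_k'=(1+s_k)^{-1}.
$$

For small $s_0$, this single $\theta'$ can be used in (16) along the whole curve. Thus (19) and (20) require stability only there.

For $|\tau|\ge1$, Lemma 1 gives $\lambda_k\in[s_k,C_0s_k]$ when $C_0$ is large, so $U\le-\gamma$. Elsewhere $\theta_k-\theta_k'=O(s_k)$, so $\chi=1+O(s_k^2)$ by (17). Substitute these bounds into (20) and let $w\to0$. ∎

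Corollary 2 applies to the algorithm of [1] for any step-sizes and combination matrices that keep it mean-square stable over this range. For example, take a common step-size $\mu$, a common variance $\sigma_n^2$, a common small threshold $s$, and no exchange of measurements. The mean recursion of [1] then gives an exponent of at least $\mu\sigma_n^2s$. This exceeds $C_0Ns^2$ as $s\to0$. Hence no algorithm of any form can reproduce that mean recursion and remain stable at all low SNRs.

## 5 Numerical Results

Table 1 evaluates formula (1). For comparison, it also lists

$$
G_0(s)=\ln(1+s)-\frac s{1+s}.
$$

This is the Chernoff exponent of the event $\mathbf x\le1$ at $\rho=1+s$, on which the compensated power estimate is not positive and direct inversion breaks down.

**Table 1.** Exponents per node, in nats per complex sample.

| $h(s)$ | $s$ | SNR (dB) | $G(s)$ | $G_0(s)$ |
|---|---|---|---|---|
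| 0.1 | 0.0657 | −11.8 | 0.00499 | 0.00198 |
| 1 | 0.792 | −1.0 | 0.439 | 0.141 |
| 10 | 9.66 | 9.8 | 12.4 | 1.46 |
| 100 | 99.6 | 20.0 | 151 | 3.62 |

From (1), $h(s)\sim\pi s/2$ as $s\to0$ and $h(s)\sim s$ as $s\to\infty$. Therefore

$$
G(s)\sim\frac{\pi^2}8s^2\quad(s\to0),\qquad G(s)\sim\frac\pi2s\quad(s\to\infty).
$$

The bias can thus be exponentially smaller than the probability of breakdown. The ratio $G/G_0$ tends to $\pi^2/4$ at low SNR and is unbounded at high SNR.

For real Gaussian data the optimal exponent is halved. With real parameters, one circular sample is equivalent to two independent real samples, and the proof of Theorem 3 uses only real parameters.

## 6 Conclusion

For circular Gaussian data with known white regressor noise, the optimal bias exponent among estimators that are stable at every parameter is $\sum_kG(s_k)$. Cooperation adds the stand-alone exponents of the nodes, and a fusion center can do no better. The limit can be approached without loss of asymptotic efficiency.

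Algorithm 1 is a fixed-horizon procedure that needs the thresholds $s_k$ and does not track a changing $w^o$. We have not optimized its finite-sample constants. The exact exponent remains open for non-Gaussian regressors, and for estimators required to be stable only on $\mathcal P(s)$.
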